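# Accelerated Splitting for Nonlinear Accretive Operators in $L^p$ Spaces, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inclusion $0\in Az+Bz$ in a closed subspace of $L^p$, $2<p<\infty$, assuming that the resolvents of both operators can be evaluated. If $I-A/L$ is nonexpansive and $B$ is $m$-accretive and $\beta$-strongly accretive, the cost of forward-backward splitting is proportional to $\kappa=L/\beta$. We give an inertial method with $O(\log\kappa)$ running averages that reaches relative accuracy $\varepsilon$ in $O(\kappa^{\gamma}\log(\kappa/\varepsilon))$ iterations, where $\gamma<1$ depends only on $p$. Both operators may be nonlinear. Corresponding improvements hold when either the strong accretivity of $B$ or the regularity of $A$ is dropped and a solution exists. Our exponent is close to $1$ and is not claimed to be optimal. We also prove that, in infinite-dimensional $L^p$, stationary methods with scalar coefficients and a bounded number of stored vectors and oracle calls per iteration cannot improve the order $\kappa$.

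**Keywords:** accretive operator; forward-backward splitting; inertial method; acceleration; complexity; $L^p$ spaces

## 1. Introduction

Let $A$ and $B$ be $m$-accretive operators in a real Banach space $X$. This paper concerns the cost of solving the problem

$$\text{find } z\in X \text{ such that } 0\in Az+Bz. \tag{1}$$

Write $J_r^B=(I+rB)^{-1}$. When $A$ is single-valued, the standard method for (1) is forward-backward splitting [1–3]:

$$y_{n}=J_r^B(y_{n-1}-rAy_{n-1}). \tag{2}$$

Suppose that $I-A/L$ is nonexpansive and $B$ is $\beta$-strongly accretive, and put $\kappa=L/\beta$. For $r=1/L$, the map in (2) is a contraction with factor $\kappa/(\kappa+1)$. Thus $O(\kappa\log(1/\varepsilon))$ steps reduce the error by the factor $\varepsilon$.

Inertial terms are added to such iterations in order to speed them up [4,5]. Shehu and Gibali [6] carried the inertial form of (2) over to uniformly convex and $q$-uniformly smooth spaces, with $L^p$, $p\ge2$, as their example. They obtained convergence theorems and a complexity bound. That bound is still governed by the contraction factor of (2), so it leaves open whether inertia can lower the complexity of (1) in these spaces.

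In Hilbert spaces the answer is known. Forward evaluations of $A$ cannot improve the order $\kappa$, by the lower bound for contractions in [7]. If the resolvent of $A$ is available, Douglas–Rachford splitting has order $\sqrt\kappa$ [8] (Theorem 5.6). The proof needs nonexpansive reflected resolvents, which are generally unavailable in $L^p$. A Banach space version is known for linear projections with contractive reflections [9]. For nonlinear accretive operators in $L^p$, $p\ne2$, we know of no earlier bound in which the exponent of $\kappa$ is smaller than $1$.

Our main contribution is such a bound for every $2<p<\infty$, using both resolvents. The method shifts the arguments of the two resolvents in opposite directions by an inertial term built from averages on the time scales $1,2,4,\dots$. The analysis applies accretivity to all pairs of iterates. Its key step, Proposition 1, shows that on a suitable time scale these pairs give the inertial term a favourable sign. We complement this by showing that a stationary method with scalar coefficients must grow in size with $\kappa$ in order to accelerate.

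Section 2 contains definitions and elementary lemmas. The algorithm is stated and analysed in Section 3. Section 4 gives the example that rules out methods of bounded size, and Section 5 concludes.

## 2. Preliminaries

Throughout, $2<p<\infty$ and $X$ is a closed subspace of a real space $L^p(\mu)$. Put $\psi(a)=|a|^{p-2}a$. The generalized duality mapping of $X$ is given by $\langle v,j_p(x)\rangle=\int v\,\psi(x)\,d\mu$.

An operator $B:X\to2^X$ is *$\beta$-strongly accretive* if

$$\langle v-v',j_p(x-x')\rangle\ge\beta\|x-x'\|^p,\qquad v\in Bx,\ v'\in Bx'.$$

It is *accretive* if this holds with $\beta=0$, and *$m$-accretive* if, in addition, $I+rB$ is onto for all $r>0$. The resolvent $J_r^B$ is then Lipschitz with constant $(1+r\beta)^{-1}$. If $A:X\to X$ and $I-A/L$ is nonexpansive, then $A$ is $m$-accretive, by the contraction principle.

For real $a,b$ define

$$\omega(a,b)=(p-1)\int_0^1|b+r(a-b)|^{p-2}dr,\qquad D(a,b)=\frac{|a|^p-|b|^p}{p}-(a-b)\psi(b).$$

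Then $\psi(a)-\psi(b)=\omega(a,b)(a-b)$.

**Notations:** $a\wedge b=\min\{a,b\}$. In Sections 2 and 3, $C$ denotes a constant that depends only on $p$ and may change from line to line.

**Lemma 1.** *Let $u=\max\{|a|,|b|\}$.*

(i) *$\frac12u^{p-2}\le\omega(a,b)\le(p-1)u^{p-2}$.*

(ii) *$D(a,b)\ge\frac1{4p}\,\omega(a,b)(a-b)^2$.*

(iii) *If $|a|,|b|,|a'|,|b'|\le U$ and $|a-a'|,|b-b'|\le U'\le U$, then*
$$|\omega(a,b)-\omega(a',b')|\le C\,(U'^{\,p-2})^{1/p}(U^{p-2})^{1-1/p}.$$

**Proof.** The upper bound in (i) is clear. For the lower bound we may take $a=1$ and $-1\le b<1$. Then $\omega=(1-\psi(b))/(1-b)\ge1/2$.

By Taylor's formula, $D(a,b)=\omega(a,b)(a-b)^2\int_0^1(1-r)\varrho(r)\,dr$, where $\varrho$ is the probability density proportional to $|b+r(a-b)|^{p-2}$. By (i), $\varrho\le2p$. Hence the integral is at least $1/(4p)$, which proves (ii).

On $[-1,1]$ the function $|\cdot|^{p-2}$ is Hölder continuous of order $(p-2)/p$. Scaling gives (iii). □

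We shall use the following condition on $A:X\to X$ and $t>0$:

$$\big\langle Ax-Ax',\,j_p\big((I-tA)x-(I-tA)x'\big)\big\rangle\ge0,\qquad x,x'\in X. \tag{3}$$

It says that $I-tA$ is firmly nonexpansive in the sense of Bruck [10]. In particular, $I-tA$ is nonexpansive and $A$ is $m$-accretive.

**Lemma 2.** *If $I-A/L$ is nonexpansive, then (3) holds with $t=1/(8p^2L)$.*

**Proof.** Let $\sigma=1/(8p^2)$ and $u=\max\{|a|,|a-b|\}$. By Lemma 1,

$$b\,\big(\psi(a)-\psi(a-\sigma b)\big)\le\sigma p\,u^{p-2}b^2\le D(a-b,a).$$

Hence $p\,b\,\psi(a-\sigma b)\ge|a|^p-|a-b|^p$. Integrate this with $a=x-x'$ and $b=(Ax-Ax')/L$. □

**Lemma 3.** *Let $d_1,d_2$ be pseudometrics on a finite set, with diameters $U$ and $V$. Then some pair of points satisfies both $d_1\ge U/2$ and $d_2\ge V/3$.*

**Proof.** Suppose not, and choose $a,b$ with $d_1(a,b)=U$. Then $d_2(a,b)<V/3$. Every point has $d_1$-distance at least $U/2$ from one of $a,b$, and so has $d_2$-distance less than $V/3$ from that one. All $d_2$-distances are therefore less than $V$, a contradiction. □

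**Lemma 4** (Reich [11])**.** *Let $M$ be an $m$-accretive operator with a zero in a uniformly smooth Banach space. For each $x$, $J_r^Mx$ converges strongly to a zero of $M$ as $r\to\infty$.*

## 3. The Algorithm

We work under the following assumption.

**(H)** $A:X\to X$ satisfies (3), $B$ is $m$-accretive and $\beta$-strongly accretive, and $0<t\beta\le1$.

Under (H), $J_t^B(I-tA)$ is a strict contraction, so (1) has a unique solution $z$. Put $c=1/(8p)$. The number $\eta=\eta(p)\in(0,c]$ will be fixed in Proposition 1. Set

$$\pi_k=\eta(1-\eta)^k,\qquad \gamma=\frac{1}{1-\log_2(1-\eta)}<1 .$$

---

**Algorithm 1** Inertial splitting with several time scales.

1: Let $K$ be the least integer with $\big(2/(1-\eta)\big)^K\ge1/(ct\beta)$. Put
$$N=2^K,\qquad\lambda=(1-\eta)^K,\qquad s=t\Big(1+c\,\frac{1-\lambda}{\lambda}\Big).$$
Choose $y_0\in X$. Set $b_1^k=(ct/\lambda)Ay_0$ for $0\le k<K$, and $n:=1$.

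2: Form the inertial term $d_n=\sum_{k=0}^{K-1}\pi_kb_n^k$ and compute
$$x_n=(I-tA)J^A_{s-t}(y_{n-1}+d_n),\qquad y_n=J_s^B(x_n-d_n).$$

3: Put $w_n=d_n+c(y_n-x_n)$ and update the averages:
$$b_{n+1}^k=(1-2^{-k})b_n^k+2^{-k}w_n,\qquad 0\le k<K.$$

4: Increase $n$ by one and return to 2.

---

**Remark 1.** If $v=J^A_{s-t}v'$, then $Av=(v'-v)/(s-t)$. An iteration therefore costs one evaluation of each resolvent. With $K=0$ the formulas would reduce to (2). The choice of $K$ in Step 1 gives

$$2\le N\le2\Big(\frac{8p}{t\beta}\Big)^{\gamma},\qquad s\beta\ge\frac{ct\beta}{\lambda}\ge\frac1N,\qquad\lambda\ge\frac1N. \tag{4}$$

### Convergence Analysis

Put $\delta=1/(4N)$. Let $\mathcal H$ be the space of sequences $F=(F_i)_{i\in\mathbb Z}$ in $X$ such that $F_i=0$ for $i\le0$ and

$$\|F\|_{\mathcal H}^p:=\sum_ie^{\delta i}\|F_i\|^p<\infty .$$

For $\sigma\ge1$ and $n\in\mathbb Z$, let $q_\sigma(n)=\sigma^{-1}e^{-|n|/\sigma}$. Then

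$$1\le\sum_{n\ne0}q_\sigma(n)\le\sum_nq_\sigma(n)\le3,\qquad q_\sigma*q_{\sigma'}\le12\,q_{2\sigma}\quad(1\le\sigma'\le\sigma). \tag{5}$$

The last inequality follows from $q_\sigma(n-m)\le2q_{2\sigma}(n)e^{|m|/(2\sigma')}$.

For $0\le k\le K$, let $g_k(m)=2^{-k}(1-2^{-k})^{m-1}$ for $m\ge1$, with $0^0=1$, and let $g_k(m)=0$ for $m\le0$. These are probability distributions, and

$$g_k\le3\,q_{2^k},\qquad g_k*g_{k+1}=2g_{k+1}-g_k. \tag{6}$$

Define $G_kF=g_k*F$ and $\Pi=\sum_{k<K}\pi_kG_k$. On $\mathcal H$ we have

$$\|G_k\|\le\sum_mg_k(m)e^{\delta m/p}=\frac1{1-2^k(1-e^{-\delta/p})}\le1+2^k\delta .$$

Since $\sum_{k<K}\pi_k=1-\lambda$ and $\sum_{k<K}\pi_k2^k\le N\lambda$, it follows that

$$\|\Pi\|\le1-\lambda/2\le 1-1/(2N). \tag{7}$$

For a sequence $F$ we write $F_{ij}=F_i-F_j$. For an array of functions $\Phi_{ij}$ and $\tau\ge1$, put

$$[\Phi_{ij}]_\tau=\sum_{i,j\in\mathbb Z}\Lambda_{ij}\int\Phi_{ij}\,d\mu,\qquad\Lambda_{ij}=e^{\delta(i\wedge j)}q_\tau(i-j).$$

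The weighted norm of $(F_{i+n})_i$ equals $e^{-\delta n/p}\|F\|_{\mathcal H}$. Together with (5), this gives, for every $\tau\ge1$,

$$\Big(\frac{\delta}{2p}\Big)^p\|F\|^p_{\mathcal H}\le\big[|F_{ij}|^p\big]_\tau\le3\cdot2^p\|F\|^p_{\mathcal H}. \tag{8}$$

The next two results concern arbitrary $x,y,w\in\mathcal H$. Define

$$u_{ij}=\max\{|x_{ij}|,|y_{ij}|\},\qquad\omega_{ij}=\omega(x_{ij},y_{ij}),\qquad M=\sup_{\tau\ge1}\frac{[u_{ij}^{p-2}w_{ij}^2]_\tau}{\sqrt{\tau\wedge N}} .$$

By (8) and Hölder's inequality, $M<\infty$. For a finite set $S\subset\mathbb Z$, define the function

$$Z(S)=\Big(\max_{a,b\in S}u_{ab}\Big)^{p-2}\Big(\max_{a,b\in S}|w_{ab}|\Big)^2 .$$

**Lemma 5.** *Let $\sigma_1,\sigma_2,\sigma_3\ge1$ with $\sigma_3\le2N$, and let $\sigma$ be the largest of them. Then*

$$\sum_{i,n\in\mathbb Z}\ \sum_{m,m'\ge0}e^{\delta(i\wedge(i+n))}q_{\sigma_1}(n)q_{\sigma_2}(m)q_{\sigma_3}(m')\int Z(\{i,i+n,i+m,i-m'\})\,d\mu\le CM\sqrt{\sigma\wedge N}.$$

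Since $q_1(0)=1$, the estimate remains true if any of the last three points is omitted along with its summation.

**Proof.** Let $E(n)=\sum_ie^{\delta i}\int u_{i,i+|n|}^{p-2}w_{i,i+|n|}^2\,d\mu$. By the definition of $M$,

$$\sum_nq_\tau(n)E(n)\le M\sqrt{\tau\wedge N},\qquad\tau\ge1. \tag{9}$$

Write $S=\{i,i+n,i+m,i-m'\}$. Lemma 3, applied at each point of the measure space, gives $Z(S)\le C\sum u_{ab}^{p-2}w_{ab}^2$, where the sum runs over the six pairs in $S$. Each pair satisfies $i\wedge(i+n)\le(a\wedge b)+m'$. After summation over $i$, its contribution is therefore at most $e^{\delta m'}E(a-b)$.

Since $\sigma_3\le2N$, we have $e^{\delta m'}q_{\sigma_3}(m')\le2q_{2\sigma_3}(m')$. Up to sign, $a-b$ is one of
$$n,\quad m,\quad m',\quad n-m,\quad n+m',\quad m+m'.$$
By (5), the total weight of $E(r)$ for a given pair is thus at most $Cq_\tau(r)$, for some $1\le\tau\le4\sigma$ independent of $r$. Now apply (9). □

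**Proposition 1.** *There is $\eta\in(0,c]$, depending only on $p$, with the following property. For every $K$, all $x,y,w\in\mathcal H$ and every $\theta\in[0,1]$, there is $\tau\ge1$ such that*

$$\big[\omega_{ij}\,w_{ij}\,(w-\theta\Pi w)_{ij}\big]_\tau\ge0. \tag{10}$$

**Proof.** Choose $\tau\ge1$ so that

$$[u_{ij}^{p-2}w_{ij}^2]_\tau\ge\tfrac12\mathcal M,\qquad\text{where }\ \mathcal M:=M\sqrt{\tau\wedge N}.$$

We omit the subscript $\tau$. By Lemma 1(i),

$$[\omega_{ij}w_{ij}^2]\ge\mathcal M/4. \tag{11}$$

Define $l\in\{0,\dots,K\}$ by $2^l\le\tau\wedge N<2^{l+1}$. We treat the averages with $k\ge l$ and with $k<l$ separately. The constants in Steps 1 and 2 do not depend on $\eta$, and Lemma 5 justifies all rearrangements of sums.

*Step 1. For $l\le k<K$,*

$$\big|[\omega_{ij}w_{ij}(G_kw)_{ij}]\big|\le C\,2^{(l-k)/2}\mathcal M. \tag{12}$$

Here $l<K$, so $\tau<2^{l+1}$. By symmetry it suffices to consider $j=i+n$ with $n\ge1$. Since

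$$(G_kw)_j-(G_kw)_i=\sum_a\big(g_k(j-a)-g_k(i-a)\big)(w_a-w_i),$$

we have

$$|(G_kw)_{ij}|\le2^{-k}\sum_{0\le m<n}|w_{i+m,i}|+n2^{-k}\sum_{m'\ge1}g_k(m')|w_{i-m',i}| .$$

For $0\le m<n$ we have $q_\tau(n)\le4\tau q_{2\tau}(n)q_{2\tau}(m)$. Also $nq_\tau(n)\le C\tau q_{2\tau}(n)$, and $\omega_{ij}|w_{ij}||w_{ai}|\le CZ(\{i,j,a\})$ for every $a$. Lemma 5, with all scales at most $2^{k+2}$, bounds the left side of (12) by $C\tau2^{-k}M2^{k/2}$. This proves (12).

*Step 2. For $0\le k<l$,*

$$[\omega_{ij}w_{ij}(w-G_kw)_{ij}]\ge-C\,2^{(k-l)/(2p)}\mathcal M. \tag{13}$$

Let $W$ be the array $W_{ij}=w_{ij}^2$, and let $G_k$ act on arrays through the first index. Both $\Lambda$ and $\omega$ are symmetric, and $2a(a-b)\ge a^2-b^2$. Hence

$$[\omega_{ij}w_{ij}(w-G_kw)_{ij}]=2\sum_mg_k(m)\big[\omega_{ij}w_{ij}(w_{ij}-w_{i-m,j})\big]\ge\big[\omega\,(I-G_k)W\big]=:\Delta_k .$$

Lemma 5 gives

$$|\Delta_k|\le C\mathcal M,\qquad0\le k\le l. \tag{14}$$

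We improve this for $k\le l-3$. By the identity in (6),

$$2\Delta_k=\Delta_{k+1}+\Xi_k,\qquad \Xi_k=\big[\omega\,(I-G_k)(I-G_{k+1})W\big]. \tag{15}$$

Summation by parts in $i$ yields

$$\Xi_k=\sum_{m,m'}g_k(m)g_{k+1}(m')\sum_{i,j}\int\big(\Lambda_{ij}\omega_{ij}-\Lambda_{i+m,j}\omega_{i+m,j}\big)\big(W_{ij}-W_{i-m',j}\big)\,d\mu .$$

We have $|\log(\Lambda_{i+m,j}/\Lambda_{ij})|\le(\delta+1/\tau)m\le2^{1-l}m$. Since $k\le l-3$, this implies

$$|\Lambda_{i+m,j}-\Lambda_{ij}|\le C\,2^{k-l}e^{m/2^{k+1}}\Lambda_{ij}.$$

Put $S'=\{i,i+m,i-m'\}$ and $S=S'\cup\{j\}$. Let $U',U$ be the diameters of these sets for $u_{ab}$, and $V',V$ their diameters for $|w_{ab}|$. Then

$$|W_{ij}-W_{i-m',j}|\le2V'V\le2(V'^{\,2})^{1/p}(V^2)^{1-1/p}.$$

Lemma 1(iii) applies to $\omega_{ij}-\omega_{i+m,j}$ with these $U',U$. So the integrand in $\Xi_k$ has absolute value at most

$$C\Lambda_{ij}\Big(Z(S')^{1/p}Z(S)^{1-1/p}+2^{k-l}e^{m/2^{k+1}}Z(S)\Big).$$

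Now sum and integrate. Both $g_k(m)e^{m/2^{k+1}}$ and $g_{k+1}(m)$ are at most $Cq_{2^{k+1}}(m)$. By Lemma 5, the weighted sum of $Z(S)$ is at most $C\mathcal M$.

The set $S'$ does not involve $j$, and $\sum_j\Lambda_{ij}\le3e^{\delta i}$. By Lemma 5 with the point $i+n$ omitted, the weighted sum of $Z(S')$ is at most $CM2^{k/2}\le C2^{(k-l)/2}\mathcal M$.

Hölder's inequality now gives $|\Xi_k|\le C2^{(k-l)/(2p)}\mathcal M$. Since $2^{1/(2p)}<2$, downward induction in (15), started from (14), shows that $|\Delta_k|\le C2^{(k-l)/(2p)}\mathcal M$ for all $k\le l$. This proves (13).

*Step 3.* Write

$$w-\theta\Pi w=\Big(1-\theta\sum_{k<l}\pi_k\Big)w+\theta\sum_{k<l}\pi_k(w-G_kw)-\theta\sum_{l\le k<K}\pi_kG_kw .$$

The first coefficient is at least $(1-\eta)^l$. By (11)–(13), the left side of (10) is at least

$$(1-\eta)^l\mathcal M\Big(\frac14-C\eta\sum_{r\ge1}\big((1-\eta)2^{1/(2p)}\big)^{-r}-C\eta\sum_{r\ge0}2^{-r/2}\Big).$$

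For $\eta\le1/(8p)$, both series are bounded in terms of $p$. The expression is therefore nonnegative when $\eta=\eta(p)$ is small enough. □

We can now prove the main result.

**Theorem 1.** *Let $X$ be a closed subspace of $L^p(\mu)$, $2<p<\infty$, and assume (H). Then Algorithm 1 satisfies*

$$\|y_n-z\|\le CN^{p+4}\exp\Big(-\frac{n}{4pN}\Big)\|y_0-z\|,\qquad N\le2\Big(\frac{8p}{t\beta}\Big)^\gamma,$$

*where $C$ and $\gamma<1$ depend only on $p$.*

**Proof.** *Step 1: a perturbed system.* The algorithm has the stationary state

$$y=z,\qquad x=z-tAz,\qquad d=(s-t)Az,\qquad w=b^k=(ct/\lambda)Az .$$

Subtract these values from all variables. The two maps in Step 2 of the algorithm become maps $R_A,R_B:X\to X$ that fix $0$. If $v=J^A_{s-t}v'$, then $v'-(I-tA)v=sAv$. Hence (3), the strong accretivity of $B$ and (4) give, for all $v,v'\in X$,

$$\begin{aligned}\langle(I-R_A)v-(I-R_A)v',\,j_p(R_Av-R_Av')\rangle&\ge0,\\ \langle(I-R_B)v-(I-R_B)v',\,j_p(R_Bv-R_Bv')\rangle&\ge N^{-1}\|R_Bv-R_Bv'\|^p .\end{aligned}\tag{16}$$

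For $\theta\in[0,1]$ and inputs $f,h\in\mathcal H$, consider the recursion

$$\begin{aligned}d_n&=\theta(\Pi w)_n+h_n,& x_n&=R_A(y_{n-1}+f_n+d_n),\\ y_n&=R_B(x_n-d_n),& w_n&=d_n+c(y_n-x_n),\end{aligned}\tag{17}$$

with all variables zero for $n\le0$. It is well defined because $(\Pi w)_n$ involves only earlier terms, and it holds for every $n\in\mathbb Z$.

*Step 2: an a priori estimate.* Assume that the solution of (17) has $x,y,w\in\mathcal H$. Put

$$\xi=y-x,\qquad Y=\|y\|_{\mathcal H}+\|\xi\|_{\mathcal H},\qquad \rho=\|f\|_{\mathcal H}+\|h\|_{\mathcal H}.$$

Since $w-\theta\Pi w=c\xi+h$, inequality (7) gives

$$\|w\|_{\mathcal H}\le2N(Y+\rho). \tag{18}$$

Let $v_n=y_{n-1}+f_n$. Apply (16) to the steps $i$ and $j$, and add:

$$\frac1N\int|y_{ij}|^p\le\int\Big((v_{ij}-x_{ij})\psi(x_{ij})+(x_{ij}-y_{ij})\psi(y_{ij})-d_{ij}\,\omega_{ij}\xi_{ij}\Big).$$

The first two terms of the integrand add up to

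$$\tfrac1p\big(|v_{ij}|^p-|y_{ij}|^p\big)-D(v_{ij},x_{ij})-D(x_{ij},y_{ij}).$$

By Lemma 1, $D(v_{ij},x_{ij})\ge0$, $D(x_{ij},y_{ij})\ge2c\,\omega_{ij}\xi_{ij}^2$ and $\omega_{ij}\xi_{ij}^2\ge2^{1-p}|\xi_{ij}|^p$. Using $d+c\xi=w$, we obtain

$$\int\Big(\frac{|y_{ij}|^p}N+c2^{1-p}|\xi_{ij}|^p+\omega_{ij}w_{ij}\xi_{ij}\Big)\le\frac1p\int\big(|v_{ij}|^p-|y_{ij}|^p\big). \tag{19}$$

Take $\tau$ from Proposition 1, multiply (19) by $\Lambda_{ij}$ and sum. Since $c\xi=w-\theta\Pi w-h$, we get from (10), Hölder's inequality, (8) and (18) that

$$c\,[\omega_{ij}w_{ij}\xi_{ij}]\ge-[\omega_{ij}w_{ij}h_{ij}]\ge-CN\rho(Y+\rho)^{p-1}.$$

Next, $[|y_{i-1,j-1}|^p]=e^\delta[|y_{ij}|^p]$ and $(e^\delta-1)/p\le1/(2N)$. The summed right side of (19) is therefore at most

$$\frac1{2N}[|y_{ij}|^p]+C\rho(Y+\rho)^{p-1}.$$

The lower bound in (8) now gives $Y^p\le CN^{p+2}\rho(Y+\rho)^{p-1}$. Consequently,

$$Y\le CN^{p+2}\rho,\qquad\|w\|_{\mathcal H}\le\Gamma\rho, \tag{20}$$

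where $\Gamma=CN^{p+3}$ is independent of $\theta$.

*Step 3: the solution lies in $\mathcal H$.* Call $\theta$ *good* if $x,y,w\in\mathcal H$ for all $f,h\in\mathcal H$. For $\theta=0$, (16) gives

$$\|x_n\|\le\|y_{n-1}\|+\|f_n\|+\|h_n\|,\qquad(1+1/N)\|y_n\|\le\|x_n\|+\|h_n\|.$$

Since $e^{\delta/p}<1+1/N$, the value $0$ is good.

Let $\theta$ be good, and let $\theta'\in[0,1]$ satisfy $|\theta'-\theta|\le1/(2\Gamma)$. Take a solution for $\theta'$, and let $w^{(m)}$ be $w$ with its terms after time $m$ replaced by zero. Up to time $m$, this solution coincides with the solution for $\theta$ with inputs $f$ and $h+(\theta'-\theta)\Pi w^{(m)}$. By (20) and (7),

$$\|w^{(m)}\|_{\mathcal H}\le\Gamma\rho+\tfrac12\|w^{(m)}\|_{\mathcal H}.$$

Letting $m\to\infty$ shows that $w\in\mathcal H$. The whole solution is then the solution for $\theta$ with inputs $f$ and $h+(\theta'-\theta)\Pi w\in\mathcal H$. Thus $\theta'$ is good. After finitely many steps we find that $1$ is good.

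*Step 4: conclusion.* For $n\ge1$, the centred iterates of Algorithm 1 solve (17) with $\theta=1$. In terms of the original starting point, the inputs are $f_1=y_0-z$, $f_n=0$ for $n\ne1$, and

$$h_n=\frac{ct}{\lambda}\sum_{k<K}\pi_k(1-2^{-k})^{n-1}(Ay_0-Az),\qquad n\ge1 .$$

Since $tA$ is $2$-Lipschitz, $\|h_n\|\le2Ne^{-2(n-1)/N}\|y_0-z\|$. Hence $\rho\le CN^2\|y_0-z\|$. The error at step $n$ is at most $e^{-\delta n/p}Y$, so (20) and (4) complete the proof. □

We next state the resulting complexity bounds in three settings.

**Theorem 2.** *Let $X$ be a closed subspace of $L^p(\mu)$, $2<p<\infty$. Let $A,B$ be $m$-accretive, let $z$ solve (1), and let $y_0\in X$ and $0<\varepsilon<1$. In each case below, a point $y$ with the stated property is obtained with the stated number of resolvent evaluations and at most one evaluation of $A$.*

(i) *If $I-A/L$ is nonexpansive, $B$ is $\beta$-strongly accretive and $\kappa=L/\beta\ge1$, then $C\kappa^\gamma\log(2\kappa/\varepsilon)$ evaluations give*
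$$\|y-z\|\le\varepsilon\|y_0-z\|.$$

(ii) *If $I-A/L$ is nonexpansive and $T=J^B_{1/L}(I-A/L)$, then $C\varepsilon^{-\gamma}\log(2/\varepsilon)$ evaluations give*
$$\|y-Ty\|\le4\varepsilon\|y_0-z\|.$$
*As $\varepsilon\to0$, these points converge strongly to a solution of (1).*

(iii) *If $B$ is $\beta$-strongly accretive with $\beta>0$, and $a^*\in Az\cap(-Bz)$, then $C\varepsilon^{-2\gamma}\log(2/\varepsilon)$ evaluations give*
$$\|y-z\|\le C\varepsilon\big(\|y_0-z\|+\|a^*\|/\beta\big).$$
*Here both operators may be set-valued, and only resolvents are used.*

**Proof.** (i) Combine Lemma 2 with Theorem 1.

(ii) Apply (i) to $A$ and $B_\varepsilon x=Bx+\varepsilon L(x-y_0)$, for which $\kappa=1/\varepsilon$. A resolvent of $B_\varepsilon$ costs one resolvent of $B$.

The operator $A+B$ is $m$-accretive, since each of its resolvent equations is solved by a contraction of the form (2). The zero of $A+B_\varepsilon$ is $z_\varepsilon=J^{A+B}_{1/(\varepsilon L)}y_0$, so $\|z_\varepsilon-y_0\|\le2\|y_0-z\|$. Within the stated cost we get $\|y-z_\varepsilon\|\le\varepsilon\|y_0-z\|$. Moreover,

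$$z_\varepsilon=J^B_{1/L}\big(z_\varepsilon-Az_\varepsilon/L-\varepsilon(z_\varepsilon-y_0)\big),$$

so $\|z_\varepsilon-Tz_\varepsilon\|\le2\varepsilon\|y_0-z\|$. The estimate follows because $T$ is nonexpansive. Strong convergence follows from Lemma 4.

(iii) Let $t=\varepsilon^2/\beta$ and $A_t=(I-J_t^A)/t$. Since $A_tx\in A(J_t^Ax)$, the operator $A_t$ satisfies (3), and $(I-tA_t)J^{A_t}_{s-t}=J_s^A$. Let $z_t$ be the zero of $A_t+B$. Theorem 1 gives $\|y-z_t\|\le\varepsilon\|y_0-z_t\|$ within the stated cost.

It remains to bound $r=\|z_t-z\|$. Put $a=A_tz_t$, so that $a\in A(z_t-ta)$ and $-a\in Bz_t$. Adding the accretivity inequalities of $A$ and $B$ gives

$$\beta r^p\le t\int(a^*-a)\,a\;\omega(z_t-z,\,z_t-z-ta)\,d\mu .$$

The integrand is positive only where $|a|\le|a^*|$, and $(a^*-a)a\le|a^*|^2/4$. By Hölder's inequality,

$$\beta r^p\le Ct\|a^*\|^2\big(r+t\|a^*\|\big)^{p-2}.$$

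Thus either $r\le t\|a^*\|$ or $\beta r^2\le Ct\|a^*\|^2$. In both cases $r\le C\varepsilon\|a^*\|/\beta$. □

**Remark 2.** Following the constants in Proposition 1 gives $1-\gamma$ of order $p^{-3}2^{-p}$, with a small absolute factor. The theorems concern the order of complexity. They do not assert a gain for moderate $\kappa$.

We now compare these results with earlier work.

**Remark 3.**

1. Suppose that $A$ is $\alpha$-inverse strongly accretive of order $2$, as in [3,6]. The smoothness inequality of $L^p$ [12] shows that $I-A/L$ is nonexpansive for $L=(p-1)/(2\alpha)$. So parts (i) and (ii) of Theorem 2 cover the operators of [6] (Theorems 3(i) and 2, respectively) with $q=2$. Our class of spaces is narrower, and we also need the resolvent of $A$.

2. In the setting of (ii), Halpern's iteration needs $O(\varepsilon^{-1})$ evaluations of $T$; see [13], and [14] for recent refinements. This order cannot be improved for general nonexpansive maps [7]. Part (ii) passes it by using the two resolvents separately, with long steps.

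3. In the setting of (iii), the choice $K=0$ gives the product of resolvents $J_t^BJ_t^A$ studied in [2]. The argument above gives $O(\varepsilon^{-2}\log(2/\varepsilon))$ evaluations for that method.

4. Several ideas are borrowed. Applying monotonicity to a trajectory and its time shifts is the principle of Zames–Falb multipliers [15], used for Euclidean optimization methods in [16]. Step 3 of Theorem 1 is the homotopy argument of Megretski and Rantzer [17]. The recursion (15) follows the proof of Marchaud's inequality [18] (Chapter 2). Momentum terms with several decay rates appear in [19].

## 4. Illustration: Methods of Bounded Size

Algorithm 1 stores $O(\log\kappa)$ vectors, whereas Douglas–Rachford splitting accelerates in Hilbert space with one. In this section we show that, in $L^p$, the size of a stationary method has to grow.

A *stationary method of size $d$* has a state in $X^d$. In one iteration it makes at most $d$ successive evaluations of $A$, $J_r^A$ or $J_r^B$, each at a real linear combination of the state and the earlier answers. It then forms the new state from such combinations. The coefficients and step sizes are the same in every iteration. They may depend on $p$, $L$ and $\beta$, but not otherwise on $A$ and $B$.

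The method has *rate $\rho$* on a class of problems if, for each problem, there is a fixed state $V^*$ whose first entry is the solution, and $\limsup\|V_n-V^*\|^{1/n}\le\rho$ from every initial state. The constant-parameter inertial forms of forward-backward and Douglas–Rachford splitting are stationary methods of bounded size.

**Example 1.** Let $v=a+ib\ne0$ be a small complex number with $b\in\pi\mathbb Q$, and put $\varrho=e^{2a}$. Choose $m$ with $e^{2imb}=1$, and let $S$ be the cyclic shift on $\ell_p^m$. On the real space $\ell_p^m\oplus_p\ell_p^m$ define

$$P(f,g)=\Big(\frac{f+g}2,\frac{f+g}2\Big),\qquad Q(f,g)=(k,\varrho Sk),\quad k=\frac{f+\varrho^{p-1}S^{-1}g}{1+\varrho^p}.$$

By Hölder's inequality, these are projections of norm one. An infinite-dimensional $L^p(\mu)$ contains an isometric copy of $\ell_p^{2m}$ that is the range of a norm-one projection. So we may regard $P$ and $Q$ as norm-one projections on $L^p(\mu)$. For any vector $f$, put

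$$Ax=L(x-Px-f),\qquad Bx=\beta x+L(x-Qx).$$

Then $I-A/L$ is nonexpansive, and $B$ is $m$-accretive and $\beta$-strongly accretive. The resolvents are

$$J_r^Ax=\Big(P+\frac{I-P}{1+rL}\Big)(x+rLf),\qquad J_r^B=\frac{Q}{1+r\beta}+\frac{I-Q}{1+r\beta+rL}. \tag{21}$$

In the complexification, choose $\phi\ne0$ with $S\phi=e^{2ib}\phi$. Put $e_1=(\phi,\phi)$ and $e_2=Qe_1$. These vectors are independent, and

$$Pe_2=\frac{1+e^{2v}}2\cdot\frac{1+e^{2pa-2v}}{1+e^{2pa}}\,e_1=(1-\zeta)e_1,\qquad\zeta=\frac{\sinh v\,\sinh(pa-v)}{\cosh pa}.$$

On the plane with basis $e_1,e_2$ we therefore have

$$P=\begin{pmatrix}1&1-\zeta\\0&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&0\\1&1\end{pmatrix}. \tag{22}$$

With $h=\beta/L$ and $f=e_1$, the solution of the complexified problem is

$$z=\frac{(1+h)e_1+e_2}{\zeta+2h+h^2}. \tag{23}$$

We also need the possible values of $\zeta$. For $b=ra$ we have $\zeta=a^2F(a^2,r)$, where $F$ is real analytic near the origin and

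$$F(0,r)=p-1+r^2+i(p-2)r .$$

Since $p\ne2$, the map $(\sigma,r)\mapsto(\sigma|F(\sigma,r)|,\arg F(\sigma,r))$ is a local diffeomorphism at the origin. The values of $\zeta$ with $b\in\pi\mathbb Q$ are therefore dense in a sector

$$\Sigma=\{\zeta:0<|\zeta|<r_0,\ |\arg\zeta|<\varphi_0\},$$

where $r_0>0$ and $0<\varphi_0<\pi/2$ depend only on $p$.

**Lemma 6.** *Fix integers $m,D\ge1$. Let $\chi(q,\zeta)$ be a complex polynomial, monic of degree $m$ in $q$ and of degree at most $D$ in $\zeta$. Suppose that its roots satisfy $|q|\le1$ for every $\zeta\in\Sigma$. Then they satisfy $|q|\le1+C|\zeta|$ for every $|\zeta|\le1$, where $C$ depends only on $m$, $D$ and $\Sigma$.*

**Proof.** These polynomials form a compact family, because their coefficients are polynomials in $\zeta$ of bounded degree that are uniformly bounded on $\Sigma$. Let $\Phi(r)$ be the largest value of $(|q|-1)_+$ over the roots of all members of the family, for $|\zeta|\le r$. By compactness and continuity of roots, $\Phi(r)\to0$ as $r\to0$.

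By the Tarski–Seidenberg theorem, $\Phi$ is semialgebraic. Hence it either vanishes near $0$ or is asymptotic to a positive multiple of a power of $r$ [20]. If the lemma fails, then $\Phi(r)$ is comparable to $r^\alpha$ on $(0,1]$ for some $0<\alpha<1$.

Take $r_k\to0$, and choose $\chi_k,q_k,\zeta_k$ attaining $\Phi(r_k)$. Normalize the polynomials

$$(u,\zeta)\longmapsto\chi_k\Big(\frac{q_k}{|q_k|}\big(1+\Phi(r_k)u\big),\ r_k\zeta\Big)$$

so that their largest coefficient has modulus $1$. Along a subsequence, they converge to a nonzero polynomial $\Psi$, and $\zeta_k/r_k\to\zeta^*$ with $\Psi(1,\zeta^*)=0$.

A zero of the $k$-th polynomial with $r_k|\zeta|\le1$ satisfies $\operatorname{Re}u\le\Phi(r_k|\zeta|)/\Phi(r_k)\le C|\zeta|^\alpha$. If $r_k\zeta\in\Sigma$, it satisfies $\operatorname{Re}u\le0$. By Hurwitz's theorem, $\Psi$ has no zeros in either of the open sets

$$\Omega_1=\{\operatorname{Re}u>C|\zeta|^\alpha\},\qquad\Omega_2=\{\operatorname{Re}u>0,\ \zeta\ne0,\ |\arg\zeta|<\varphi_0\}.$$

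As $\Psi(1,\zeta^*)=0\ne\Psi(1,1)$, the polynomial $\Psi$ depends on $\zeta$. Puiseux's theorem provides a branch of its zero set of the form

$$u=\sigma^{\nu},\qquad\zeta=c_0\,\sigma^{\nu'}(1+o(1)),\qquad|\sigma|\to\infty,$$

with integers $\nu\ge1$ and $\nu'$. Since the branch avoids $\Omega_1$, we have $c_0\ne0$ and $\vartheta:=\nu'/\nu\ge1/\alpha>1$.

On the set where $\operatorname{Re}\sigma^\nu>0$, the argument of $c_0\sigma^{\nu'}$ covers the open intervals of length $\pi\vartheta$ centred at $\arg c_0+2\pi\vartheta k$, $k\in\mathbb Z$. If $\vartheta$ is an integer, their length is at least $2\pi$. Otherwise their length exceeds $\pi$, and their centres are equally spaced on the circle with gaps of at most $\pi$. In both cases their union is dense in the circle. The branch therefore meets $\Omega_2$, a contradiction. □

**Theorem 3.** *Let $X=L^p(\mu)$ be infinite-dimensional, $2<p<\infty$, and let $\kappa=L/\beta\ge1$. Suppose that a stationary method of size $d$ has rate $\rho$ on all problems in which $I-A/L$ is nonexpansive and $B$ is $m$-accretive and $\beta$-strongly accretive. Then*

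$$\rho\ge1-C(p,d)/\kappa .$$

**Proof.** We may assume that $1/2\le\rho<1$ and that $h=1/\kappa$ is small. Apply the method to Example 1 with $f=e_1$, treating real and imaginary parts separately.

By (21) and (22), it acts on states with entries in the invariant plane by $V\mapsto H(\zeta)V+g(\zeta)$. Here $H$ is a $2d\times2d$ matrix, and the entries of $H$ and $g$ are polynomials of degree at most $d$. The roots of $\chi(q,\zeta)=\det(qI-H(\zeta))$ satisfy $|q|\le\rho$ on a dense subset of $\Sigma$, and hence on all of $\Sigma$.

On that dense subset, the first entry of the fixed state $(I-H(\zeta))^{-1}g(\zeta)$ is given by (23). The two therefore agree as rational functions of $\zeta$. Since (23) has a pole at $\zeta_0=-2h-h^2$, we must have $\chi(1,\zeta_0)=0$. Lemma 6, applied to $\rho^{-2d}\chi(\rho q,\zeta)$, gives $1/\rho\le1+3Ch$. □

## 5. Conclusions

In closed subspaces of $L^p$, $2<p<\infty$, inertia lowers the complexity exponent of resolvent splitting for nonlinear accretive operators. Logarithmically many running averages suffice, while stationary methods of bounded size gain at most a constant factor in infinite-dimensional $L^p$.

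Two questions remain. We have not determined the best exponent. We also do not treat $1<p<2$, where the weight $|x|^{p-2}$ is singular and Lemma 3 no longer controls it.
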